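# When Stationary Points Are Globally Optimal: Power Control in Hardware-Impaired Massive MIMO Networks with Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the weighted sum rate or the energy efficiency of an interference network is NP-hard, and the usual algorithms only guarantee a stationary point. We prove that in a large class of massive MIMO networks there is only one such point. The network has $K$ links, each with its own $M$-antenna maximum ratio receiver, independent Rayleigh fading and nonzero receiver distortion. Path gains, weights and the distortion level lie in a fixed interval $[b,1]$. Each power ranges from zero to an arbitrary limit of at least $b$ times the noise power. If the matrix of cross path gains is symmetric positive semidefinite, $K$ is large, and $M$ is at least a fixed power of $\log K$, then with probability at least $1-1/K$ both problems have exactly one stationary point. Successive approximation methods then converge to the global optimum.

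Among symmetric path gain patterns on finitely many sites, positive semidefiniteness is the exact dividing line. For every other such pattern, suitable direct gains and circuit power create a local maximum of the energy efficiency that loses a constant fraction, even when $M$ is a small constant multiple of $K$. For any pattern, $M\ge K\,\mathrm{polylog}\,K$ restores uniqueness. For $K\le M^{3/2}/\mathrm{polylog}\,K$, we extend the positive semidefinite case to users that share an array, and we prove uniqueness for the energy efficiency problem simulated by Yang and Pesavento.

**Index Terms.** Energy efficiency, global optimality, massive MIMO, nonconvex optimization, power control, successive approximation.

## I. Introduction

This paper concerns two power control problems for $K$ interfering links. The first is weighted sum-rate maximization,

$$
\underset{0\le p\le\bar p}{\text{maximize}}\quad R(p)=\sum_{k=1}^K\omega_k\log\Big(1+\frac{a_kp_k}{1+\sum_{j}W_{kj}p_j}\Big),\tag{1}
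$$

and the second is energy efficiency maximization,

$$
\underset{0\le p\le\bar p}{\text{maximize}}\quad E(p)=\frac{R(p)}{P_c+\mathbf 1^Tp}.\tag{2}
$$

Here $a_k$ is the gain of link $k$, $W$ is the interference matrix, $P_c>0$ is the circuit power, and the noise power is normalized to one.

Problem (1) is NP-hard [2], and it is the limit of (2) for large $P_c$. Practical algorithms therefore aim at stationary points. Examples are partial linearization [3], sequential fractional programming [4], and the successive pseudo-convex approximation method of Yang and Pesavento [1], who apply it to energy efficiency in massive MIMO. General global solvers have exponential worst-case complexity [5], [6]. Using such a solver as a benchmark, Zappone, Björnson, Sanguinetti and Jorswieck [5] found numerically that the stationary points computed in practice are often globally optimal.

Known convexity results need an approximation or an exact structure. At high signal-to-interference-plus-noise ratio (SINR), (1) is approximately a geometric program [7]. In a single cell with statistical rate expressions, all SINRs share a denominator, and (1) has a convex reformulation [8]. Stańczak and Boche [9] showed that symmetric positive semidefinite gain matrices give convex feasible regions under weaker conditions than general matrices do. Further sufficient conditions for convex rate regions appear in [10].

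Fading destroys such structure. Each cross gain $W_{kj}$ fluctuates by its own order of magnitude, however many antennas are used, so $W$ is not even approximately symmetric entry by entry. Moreover, the SINRs are not all high once $K$ is comparable to $M$. We know of no earlier theorem showing that the stationary points of (1) or (2) are globally optimal in this regime.

We work with Rayleigh fading, maximum ratio combining and nonzero receiver distortion. Gains and weights have bounded dynamic range, and the power limits are bounded below. Our contributions, which hold with high probability for large $K$, are the following.

1) If the *path gain* matrix is symmetric positive semidefinite and each link has its own array, then $M\ge\mathrm{polylog}\,K$ antennas make the stationary point of (1), and that of (2), unique. There is no upper limit on the transmit powers, and the links may vastly outnumber the antennas.

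2) Every symmetric pattern of path gains on finitely many sites that is not positive semidefinite produces, for suitable direct gains and circuit power, suboptimal local maxima of (2). This holds from $M=\mathrm{polylog}\,K$ up to a constant multiple of $K$. For arbitrary patterns, $M\ge K\,\mathrm{polylog}\,K$ suffices for uniqueness.

3) For $K\le M^{3/2}/\mathrm{polylog}\,K$, the first result extends to cells whose users share an array. In the same range we prove uniqueness for the exact model of [1], including its lower bounds on the powers.

Sec. II gives the model and two basic lemmas. Sec. III states the main results, Sec. IV applies them, and Sec. V concludes. The proofs are in the appendices.

*Notation:* For a parameter $b\in(0,1]$, let

$$\Gamma=b^{-1}\log(8K),\qquad n=\min(M,K).$$

We write $X\preceq Y$ if $X\le\Gamma^cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\preceq Y\preceq X$. The symbol $\tilde O(Y)$ denotes a quantity of modulus $\preceq Y$. The letter $C$ denotes a sufficiently large absolute constant, chosen after the finitely many hidden exponents, which do not depend on it. Absolute values and quotients of vectors are taken elementwise.

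## II. Preliminaries on the Channel Model and Stationary Points

**Channel model.** The channel from transmitter $j$ to receiver $k$ is $\sqrt{B_{kj}}\,h_{kj}$ for $j\ne k$, and the direct channel is $\sqrt{\beta_k}\,h_{kk}$. The vectors $h_{kj}\sim\mathcal{CN}(0,I_M)$ are independent. Each antenna adds distortion whose power is $\epsilon$ times the signal power it receives. Receiver $k$ combines with $\hat h_k=h_{kk}/\|h_{kk}\|_2$. With $\Psi_k=\mathrm{diag}(|\hat h_k|^2)$, this gives

$$
a_k=\beta_k\|h_{kk}\|_2^2,\qquad W_{kk}=\epsilon\beta_k\,h_{kk}^H\Psi_kh_{kk},\qquad W_{kj}=B_{kj}\big(|\hat h_k^Hh_{kj}|^2+\epsilon\,h_{kj}^H\Psi_kh_{kj}\big).\tag{3}
$$

The remaining parameters are deterministic and satisfy:

(A1) All of $B_{kj}$, $\beta_k$, $\omega_k$ and $\epsilon$ lie in $[b,1]$.

(A2) $b\le\bar p_k<\infty$ for all $k$.

The diagonal of $B$ does not enter (3) and may be chosen freely in $[b,1]$. We put $\bar B=(1+\epsilon)B$ and $N=W-\bar B$.

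**Stationary point.** A feasible $p$ is *$\eta$-stationary* for a function $f$ if $\partial_kf(p)\ge-\eta$ whenever $p_k>0$, and $\partial_kf(p)\le\eta$ whenever $p_k<\bar p_k$. It is *stationary* if this holds with $\eta=0$.

**Priced sum rate.** For $\lambda\ge0$, let $f_\lambda(p)=R(p)-\lambda\mathbf 1^Tp$. As in Dinkelbach's method [11], we use the identity

$$
\nabla E(p)=\frac{\nabla f_\lambda(p)}{P_c+\mathbf 1^Tp}\qquad\text{with }\lambda=E(p).\tag{4}
$$

The next lemma is an elementary instance of index-theoretic uniqueness arguments; cf. [12].

**Lemma 1** (From local to global). *Let $f$ be twice continuously differentiable near a compact box. Suppose that at every stationary point, $\nabla^2f$ is negative definite on the vectors supported on $\{k:\partial_kf=0\}$. Then $f$ has exactly one stationary point.*

**Lemma 2** (Typical channels). *Assume (A1) and $n\ge\Gamma^C$. There is a number $\Delta$ with $\sqrt M\le\Delta\preceq\sqrt M$ such that, with probability at least $1-1/(2K)$:*

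*(E1) $\big|\|h_{kk}\|_2^2-M\big|\le\Delta$, $a_k\asymp M$ and $W_{kj}\asymp1$ for all $k,j$.*

*(E2) $|u^TNv|\preceq\|u\|_1\|v\|_2+\|u\|_2\|v\|_1$ for all $u,v\in\mathbb R^K$.*

*Proof of Lemmas 1 and 2:* See Appendix A.

## III. Global Optimality of Stationary Points

Our condition on the geometry is the following.

(A3) $B$ is symmetric and positive semidefinite.

From now on, let $\hat p=1+\mathbf 1^T\bar p$ and $\eta=(K\hat p)^{-3}$.

On a set of $m$ links, the fading part $N$ has norm $\tilde O(\sqrt m)$. On the same scale, the concavity of each link's own rate is of order $n$. Fading could therefore dominate if more than about $M^2$ links were active. The first proposition shows that this never happens, because the fluctuations of the direct gains switch most links off.

**Proposition 3** (Few links are active). *Assume (A1)–(A2) and $n\ge\Gamma^C$. With probability at least $1-1/K$, (E1) and (E2) hold, and every $\eta$-stationary point $p$ of every $f_\lambda$ satisfies*

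$$\#\{k:\partial_kf_\lambda(p)\ge-\eta\}\preceq n^{3/2}.$$

The mean part $\bar B$ is too large to treat as a perturbation. However, its symmetry forces the interference price of each link to be nearly proportional to that link's power. Its contribution to the Hessian then has the right sign.

**Proposition 4** (Curvature). *Assume also (A3). On the event of Proposition 3, at every $\eta$-stationary point of every $f_\lambda$, the matrix $\nabla^2R$ is negative definite on the vectors supported on $\{k:|\partial_kf_\lambda|\le\eta\}$.*

*Proof of Propositions 3 and 4:* See Appendices B and C.

**Theorem 5** (Unique stationary point). *Assume (A1)–(A3) and*

$$\min(M,K)\ge\big(b^{-1}\log 8K\big)^C.$$

*With probability at least $1-1/K$, problem (1), and problem (2) for all $P_c>0$ simultaneously, each have exactly one stationary point. It is the global maximizer.*

**Corollary 6** (Algorithms). *Under the same assumptions and on the same event:*

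*(i) Every feasible sequence whose limit points are stationary converges to the global maximizer.*

*(ii) From any starting point, gradient projection with a suitable constant stepsize comes within $\varrho$ of the optimal value. The number of steps is polynomial in $K$, $M$, $\hat p$, $1/\varrho$ and, for (2), $P_c+1/P_c$.*

*Proof of Theorem 5 and Corollary 6:* See Appendix D.

Part (i) turns a guarantee of the kind proved in [1] and [3] into a guarantee of global optimality, with no change to the algorithm.

**On the dynamic range.** The parameter $b$ need not be constant. It may decay as a small power of $n$, as long as $n\ge\Gamma^C$.

**On the distortion.** A result that is uniform in $\bar p$ needs $\epsilon>0$. If $\epsilon=0$ and only link $k$ transmits, then $\partial_jR\to-\omega_kW_{kj}<0$ for all $j\ne k$ as $p_k\to\infty$. For large power limits, every single-link allocation at full power is then stationary.

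### A. Path Gains That Are Not Positive Semidefinite

Without (A3), the number of antennas needed can jump from polylogarithmic to nearly linear.

**Theorem 7** (Necessity of positive semidefiniteness).

*(i) Under (A1)–(A2) alone, the conclusion of Theorem 5 holds if $K\ge\Gamma^C$ and $M\ge\Gamma^CK$.*

*(ii) Let $\epsilon\in(0,1]$, and let $B^0$ be a symmetric $L\times L$ matrix with entries in $(0,1]$ that is not positive semidefinite. Place $K/L$ links at each of $L$ sites. Let $B_{kj}$ be the entry of $B^0$ for the sites of $k$ and $j$, and let $\omega_k=\bar p_k=1$. There are direct gains in $(0,1]$, one per site, and positive constants $P_c,\kappa,C_1$, all depending only on $B^0$ and $\epsilon$, with the following property. Whenever*

$$C_1(\log 8K)^C\le M\le K/C_1,$$

*with probability at least $1-1/K$, problem (2) has a local maximizer whose value is at most $1-\kappa$ times the optimum.*

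*Proof:* See Appendix E.

## IV. Example Applications

### A. Links at Arbitrary Positions

Represent link $k$ by a point $z_k\in\mathbb R^d$, and let $B_{kj}=(1+\|z_k-z_j\|_2^2)^{-\alpha/2}$ with $\alpha>0$. The function $(1+r^2)^{-\alpha/2}$ is proportional to $\int_0^\infty t^{\alpha/2-1}e^{-t}e^{-tr^2}dt$, a mixture of Gaussian kernels. Hence (A3) holds. Theorem 5 thus covers every placement of the links in a region of diameter $D$, with any $b\le(1+D^2)^{-\alpha/2}$ for which the remaining parameters satisfy (A1)–(A2).

### B. Cells with Many Users

Now group the links into cells, and let the receivers in a cell share one array. Thus $h_{kj}$ depends only on $j$ and the cell of $k$, and distinct vectors remain independent.

**Proposition 8.** *With shared arrays, the conclusions of Theorem 5 and Corollary 6 hold under (A1)–(A3) if $\Gamma^C\le K\le\Gamma^{-C}M^{3/2}$.*

An example is the symmetric multicell pattern with path gain one inside a cell and $\alpha\in[b,1]$ between cells; cf. [14]. Its matrix is $\alpha\mathbf 1\mathbf 1^T$ plus $1-\alpha$ times a block diagonal matrix of all-ones blocks, so (A3) holds for any number of cells.

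### C. The Energy Efficiency Problem of Yang and Pesavento

The model in [1, Sec. IV-B] has unit weights and path gains, and bounds $\underline p\le p_k\le\bar p$ common to all links. It differs from (3) in two further ways. In our normalization, the noise of link $k$ is $\sigma^2/a_k$, and the distortion term of $W_{kj}$ is $\epsilon\,h_{jj}^H\Psi_kh_{jj}$.

**Proposition 9.** *In this model, let the channels be independent $\mathcal{CN}(0,I_M)$ vectors, let $\epsilon\in[b,1]$, and let $\Gamma^C\le K\le\Gamma^{-C}M^{3/2}$. With probability at least $1-1/K$, the energy efficiency has exactly one stationary point for all $\sigma^2>0$, $P_c>0$ and $0\le\underline p<\bar p<\infty$.*

*Proof of Propositions 8 and 9:* See Appendix F.

## V. Concluding Remarks

Under (A1)–(A3), polylogarithmically many antennas per link remove, with high probability, all suboptimal stationary points from two NP-hard power control problems. Among symmetric patterns on finitely many sites, positive semidefiniteness is exactly the condition under which this holds for all direct gains and circuit powers.

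The results are asymptotic. We have not optimized $C$, and the bounds do not certify a particular small network. We leave open the least growth of $M$ that suffices under (A3), and the case of ideal hardware with bounded power limits.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $p^\star$ be stationary, and let $Z=\{k:\partial_kf(p^\star)\ne0\}$. There are $c_1,c_2>0$ such that, for every feasible $p=p^\star+v$,

$$\nabla f(p^\star)^Tv\le-c_1\|v_Z\|_2,\qquad v^T\nabla^2f(p^\star)v\le-c_1\|v\|_2^2+c_2\|v_Z\|_2\|v\|_2 .$$

Hence $\nabla f(p)^Tv<0$ for small $v\ne0$. So $p^\star$ is a strict local maximizer and an isolated stationary point. By compactness, there are finitely many stationary points.

Let $T$ be the gradient projection map with a small stepsize $\gamma$. It is continuous, its fixed points are the stationary points, and

$$f(Tp)\ge f(p)+\|Tp-p\|_2^2/(2\gamma).\tag{5}$$

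Along an orbit, the steps tend to zero and all limit points are fixed. Every orbit therefore converges.

Take a closed ball around $p^\star$ in which $p^\star$ is the only stationary point and the only maximizer. Take a smaller open ball that $T$ maps into it. The feasible points of the smaller ball at which $f$ exceeds its maximum between the two balls form an invariant neighborhood of $p^\star$. Hence the basin of attraction of $p^\star$ is relatively open. The basins partition the box, which is connected, so there is only one. ∎

*Lemma 2.* We use Bernstein's inequality [15, Sec. 2.8]. For independent centered variables $Y_i$ with subexponential norms $O(1)$,

$$\Big|\sum_i\theta_iY_i\Big|=O\big(\sqrt z\,\|\theta\|_2+z\|\theta\|_\infty\big)\tag{6}$$

except with probability $2e^{-z}$.

Taking $z$ to be a large multiple of $\log K$ gives $\|h_{kj}\|_2^2=M+\tilde O(\sqrt M)$ for all $k,j$, and $|\hat h_k^Hh_{kj}|^2\preceq1$ for $j\ne k$. Gaussian concentration of the $\ell_4$ norm gives $\|h_{kj}\|_4^4\preceq M$, and Cauchy–Schwarz gives the reverse bound. Thus $\|\hat h_k\|_4^4\asymp1/M$ and $W_{kk}\asymp1$. Applying (6) conditionally on $\hat h_k$ gives

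$$h_{kj}^H\Psi_kh_{kj}=1+\tilde O(M^{-1/2}),\qquad j\ne k.\tag{7}$$

This proves (E1).

Given the direct channels, the off-diagonal entries of $N$ are independent, centered and subexponential. Consider $u,v\in\{0,\pm1\}^K$ whose support sizes are at most $i$ and $i'$, in either order, with $i\le i'$. There are at most $2(2K+1)^{2i'}$ such pairs. By (6) with $z$ a large multiple of $i'\log K$, all of them satisfy

$$|u^TNv|\preceq i'\sqrt i.\tag{8}$$

The diagonal of $N$ contributes only $\tilde O(i)$. By convexity, (8) extends to vectors with entries in $[-1,1]$ and the same support sizes.

Sort the entries of an arbitrary $u$ by decreasing modulus, and cut it into blocks of sizes $1,2,4,\dots$. Entries in the block of size $i$ have modulus at most $\min(\|u\|_1/i,\|u\|_2/\sqrt i)$. Do the same for $v$. By (8), each of the $O(\log^2K)$ pairs of blocks contributes $\tilde O(\|u\|_1\|v\|_2+\|u\|_2\|v\|_1)$. This proves (E2). ∎

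## Appendix B: Proof of Proposition 3

Let $p$ be $\eta$-stationary for $f_\lambda$. Define

$$I_k=1+(Wp)_k,\quad s_k=\frac{a_kp_k}{I_k+a_kp_k},\quad d_k=\frac{\omega_ka_k}{I_k+a_kp_k},\quad q_k=\frac{\omega_ks_k}{I_k},\quad c_k=\lambda+(W^Tq)_k .$$

The $q_k$ are the usual interference prices [16]. Differentiation gives $g:=\nabla f_\lambda(p)=d-c$. Put

$$P=\mathbf 1^Tp,\quad Q=\mathbf 1^Tq,\quad \bar I=1+P,\quad\bar c=\lambda+Q,\quad A=\bar I\bar c,$$

$$\mathcal S=\{k:g_k\ge-\eta\},\qquad\mathcal F=\{k:g_k>\eta\},\qquad m=|\mathcal S|.$$

The support of $p$ lies in $\mathcal S$, and the links in $\mathcal F$ are at full power. We may assume $\mathcal S\ne\emptyset$. Since $d_kp_k=q_kI_k=\omega_ks_k$, we have the balance identity

$$g^Tp=Q-\lambda P.\tag{9}$$

**Step 1: Estimates that use only (E1).** Clearly $I_k\asymp\bar I$, $c_k\asymp\bar c$ and $d_k\succeq1/\hat p$. If some $p_k<\bar p_k$, then $c_k\ge d_k-\eta\succeq1/\hat p$. Otherwise $P\ge bK\ge1$, and $Q=\sum_kd_kp_k/I_k\succeq1/\hat p$. In both cases $\bar c\succeq1/\hat p$, so

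$$\eta\le\bar c/(K\bar I)^2.\tag{10}$$

By (9) and (A2), $b\sum_{k\in\mathcal F}g_k\le Q+\eta P$. Using $d=c+g$ and $d_kp_k\le1$, we obtain

$$\|g_{\mathcal S}\|_1\preceq\bar c,\qquad d_k\asymp\bar c\ \ (k\in\mathcal S),\qquad p_k\preceq1/\bar c,\qquad\|p\|_2\preceq\bar I/\sqrt A.\tag{11}$$

Define the thresholds $\tau_k=I_kc_k/\omega_k\asymp A$. From $I_kd_k=\omega_ka_k(1-s_k)$ we get $1-\tau_k/a_k=s_k+I_kg_k/(\omega_ka_k)$. Since $\sum_ks_k\preceq\bar IQ\le A$, it follows that

$$\sum_k(1-\tau_k/a_k)_+\preceq A.\tag{12}$$

Either some $\tau_k>a_k/2$, so that $A\succeq M$, or (12) gives $A\succeq K$. For $k\in\mathcal S$ we also have $A\asymp I_kd_k\le a_k$. Thus

$$n\preceq A\preceq M.\tag{13}$$

If $K\le M$, then $m\le n$ and we are done. Assume $K>M$, so that $A\asymp M$, and put $\zeta=1/\Delta$.

**Step 2: A small family of approximate thresholds.** Let $W^\circ$ be $W$ with its diagonal replaced by ones. Replacing $W$ by $W^\circ$ in $I$ and $c$, with $p$ and $q$ fixed, changes each entry by a relative amount $\tilde O(1/M)$. This is because $p_k\preceq\bar I/A$ and $q_k\preceq\bar c/A$.

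After the replacement, $I/\bar I$ is a convex combination of $\mathbf 1$ and the columns of $W^\circ$. Likewise, $c/\bar c$ is a convex combination of $\mathbf 1$ and its rows. We apply Maurey's sampling argument [13]. By Hoeffding's inequality, each combination is within $\tilde O(\nu^{-1/2})$, in every coordinate, of an average of $\nu$ of these vectors.

Let $\mathcal T$ consist of the vectors $\theta_k=A'\alpha_k\alpha'_k/\omega_k$. Here $A'\in\{1,\dots,M^2\}$, and $\alpha$ and $\alpha'$ range over all $\nu$-term column and row averages, respectively. For a suitable deterministic $\nu\preceq M$, the choice $A'=\lfloor(1-\zeta/2)A\rfloor$ gives a $\theta\in\mathcal T$ with

$$(1-3\zeta/4)\tau_k\le\theta_k\le(1-\zeta/4)\tau_k\quad\text{for all }k.\tag{14}$$

The family $\mathcal T$ depends only on $W^\circ$, and $\log|\mathcal T|\preceq M$.

**Step 3: Counting.** The variables $Z_k=\|h_{kk}\|_2^2$ are independent and Gamma distributed with shape $M$. They are also independent of $W^\circ$, which involves only the directions of the direct channels. For $\theta\in\mathcal T$, let

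$$m_1=\#\{k:a_k\ge\theta_k,\ Z_k\le M+\Delta\},\qquad m_2=\#\{k:a_k\ge(1+\zeta)\theta_k\}.$$

A change of variable in the Gamma density gives

$$\Pr\big(Z_k\ge(1+\zeta)x\big)=\mathbb E\big[1_{\{Z_k\ge x\}}(1+\zeta)^Me^{-\zeta Z_k}\big]\ge e^{-3/2}\Pr(x\le Z_k\le M+\Delta).$$

Conditionally on $W^\circ$, therefore, $\mathbb Em_1\le e^{3/2}\,\mathbb Em_2$. By the Chernoff bound, each of the inequalities $m_1\le2\mathbb Em_1+z$ and $m_2\ge\frac12\mathbb Em_2-z$ fails with probability at most $e^{-z}$. Take $z=\log(4K|\mathcal T|)$. With probability at least $1-1/(2K)$, we get $m_1\preceq m_2+M$ for every $\theta\in\mathcal T$.

Now use the $\theta$ of (14). For $k\in\mathcal S$, (10) gives $a_k\ge I_kd_k/\omega_k\ge\tau_k(1-\eta/c_k)\ge\theta_k$. Hence $m\le m_1$. Each link counted by $m_2$ contributes at least $\zeta/6$ to (12). Thus $m_2\preceq M/\zeta\preceq M^{3/2}$, and $m\preceq M^{3/2}$. ∎

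## Appendix C: Proof of Proposition 4

We keep the notation of Appendix B and put $\delta=n^{-1/4}$. Proposition 3, (13) and (E2) give

$$\sqrt m\preceq\delta A,\qquad A^{-1/2}\preceq\delta,\qquad\|N_{\mathcal{SS}}\|_2\preceq\delta A.\tag{15}$$

For $p\ne0$, write $\langle y\rangle=p^T|y|/P$. If $N'\in\{N,N^T\}$ and $|y|\le p$, then (E2) and (11) give

$$\|(N'y)_{\mathcal S}\|_2\preceq\bar I\sqrt{m/A},\qquad\langle N'y\rangle\preceq\bar I/\sqrt A.\tag{16}$$

The rest of the proof uses Proposition 3 and (E2) only through (15) and (16).

**Step 1: The second derivative.** Let $v\ne0$ be supported on $\mathcal S\setminus\mathcal F$, and let $H=v^T\nabla^2R(p)v$. Put $w_k=(Wv)_k/I_k$ and $y_k=d_k(v_k-p_kw_k)/\omega_k$. Differentiating $\log(I_k+a_kp_k)-\log I_k$ twice gives $w_k^2-(w_k+y_k)^2$. Hence

$$-H=\sum_k\omega_k(y_k^2+2y_kw_k).\tag{17}$$

Also $\sum_k\omega_ky_k=d^Tv-q^TWv=(\lambda\mathbf 1+g)^Tv$.

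When interference dominates noise, $R$ is almost flat along $p$, so we split off this direction. For $t\in\mathbb R$, let $u=v-tp$ and $z=Wu-t\mathbf 1$. Then $w_k=t+z_k/I_k$, and

$$\omega_ky_k=d_ku_k-q_kz_k,\qquad -H=\sum_k\omega_ky_k^2+2\sum_k\frac{\omega_ky_kz_k}{I_k}+2t(\lambda\mathbf 1+g)^Tv.\tag{18}$$

If $p=0$, then $A=\bar c=\lambda$, and $d_k=\lambda+O(\eta)$ on the support of $v$. By (15) and (17),

$$-H\ge\tfrac14\lambda^2\|v\|_2^2+2\lambda v^T\bar Bv-\tilde O(\delta\lambda^2+\eta K)\|v\|_2^2>0.$$

Assume from now on that $p\ne0$.

**Step 2: Prices are nearly proportional to powers.** In this step, all vectors are restricted to $\mathcal S$. Put $r_k=d_k/I_k$, so that $q_k=r_kp_k$. Let $\rho=Q/P$ and $x=r-\rho\mathbf 1$. Then

$$p^Tx=0,\qquad r_k\asymp\rho\asymp\bar c/\bar I,\qquad\rho A\asymp\bar c^2.$$

We claim that

$$\|x\|_2\preceq\rho\,\delta\sqrt A.\tag{19}$$

Let $J_k=1+(\bar Bp)_k\asymp\bar I$ and $\Pi_{kj}=(\bar B_{kj}+1/P)p_j/J_k$. The matrix $\Pi$ is stochastic, and

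$$\frac b2\,\frac{p_j}P\le\Pi_{kj}\le\frac2b\,\frac{p_j}P.\tag{20}$$

It therefore contracts the oscillation $\max_ky_k-\min_ky_k$ of any vector $y$ by the factor $1-b/2$.

We have $J_kr_k=d_k-r_k(Np)_k$ and $d=\lambda\mathbf 1+g+W^Tq$. Using the symmetry of $\bar B$ and $p^Tx=0$, we obtain

$$x=\Pi x+e/J,\qquad e_k=(N^Tq)_k-r_k(Np)_k+g_k+\lambda-\rho.\tag{21}$$

By (9), $|\rho-\lambda|\le\langle g\rangle$. If $\mathcal F=\emptyset$, then $\langle g\rangle\le\eta$. Otherwise $P\ge b$, so $P\asymp\bar I$, and (11) gives $\langle g\rangle\preceq1/\bar I=\bar c/A$. Together with (10), (11), (15) and (16), this yields

$$\|e\|_2+\sqrt m\,\langle e\rangle\preceq\bar c\big(1+\sqrt{m/A}\big)\preceq\bar c\,\delta\sqrt A.$$

Apply $\Pi$ to (21). By (20), $\|\Pi(e/J)\|_\infty\preceq\langle e\rangle/\bar I$, so the oscillation of $\Pi x$ is $\tilde O(\langle e\rangle/\bar I)$. Its $p$-weighted mean obeys the same bound, by (21) and $p^Tx=0$. Thus $\|\Pi x\|_\infty\preceq\langle e\rangle/\bar I$, and (21) gives (19).

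**Step 3: Reduction to the mean matrix.** Choose $t=p^T\bar Bv/(P+p^T\bar Bp)$, so that $p^T\bar Bu=tP$. Define

$$U=\bar c\,\|u\|_2,\qquad V^2=\rho\,u^T\bar Bu,\qquad\bar z=\bar Bu-t\mathbf 1.$$

Then $z=\bar z+Nu$. Also $U>0$, since $u=0$ would force $t=0$ and $v=0$.

Positive semidefiniteness gives $|(\bar Bu)_k|^2\le\bar B_{kk}\,u^T\bar Bu$. Since $t$ is an average of the $(\bar Bu)_k$,

$$|t|+\|\bar Bu\|_\infty+\|\bar z\|_\infty\preceq V/\sqrt\rho.\tag{22}$$

Call a term *negligible* if it is $\tilde O(\delta(U^2+V^2))$. The middle sum in (18) equals $\sum_kr_ku_kz_k-\|z\|_*^2$, where $\|z\|_*^2=\sum_kq_kz_k^2/I_k$.

For the first part, (15), (19) and (22) give

$$\sum_kr_ku_kz_k-\rho\,u^T\bar z=\sum_kx_ku_k\bar z_k+\sum_kr_ku_k(Nu)_k=\tilde O(\delta UV+\delta U^2).$$

For the second part, we have $q_k/I_k\preceq\bar I^{-2}$ and $\sum_kq_k/I_k\preceq\rho$. Hence

$$\|Nu\|_*\preceq\delta U,\qquad\|\bar z\|_*\preceq V.\tag{23}$$

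Moreover, by (11), (16) and (19),

$$\sum_k\Big|\frac{q_k}{I_k}-\frac{\rho p_k}{J_k}\Big|\preceq\frac{\|p\|_2\|x\|_2}{\bar I}+\frac{\rho\langle Np\rangle}{\bar I}\preceq\rho\delta.$$

So $\|z\|_*^2$ differs negligibly from $Y:=\rho\sum_kp_k\bar z_k^2/J_k$.

Finally, $\|v\|_1\le\sqrt K\|u\|_2+|t|P$ and $\rho\succeq\bar I^{-2}$. By (10) and (22), $\eta|t|\|v\|_1$ is negligible, and hence so is $t\,g^Tv$. Up to negligible terms, (18) becomes

$$-H=\sum_k\omega_ky_k^2+2F,\qquad F=V^2+\rho Pt^2-Y-(\rho-\lambda)\,t\,\mathbf 1^Tv.\tag{24}$$

**Step 4: $F\ge bV^2/2$ up to negligible terms.** Write $\bar B_{kj}=\psi_k^T\psi_j$, and let $\phi_k=(\psi_k,P^{-1/2})$. The positive semidefinite matrix $\sum_k(p_k/J_k)\phi_k\phi_k^T$ has the same nonzero eigenvalues as $\Pi$. One of them equals $1$, with eigenvector $\phi_0=\sum_kp_k\phi_k$. By the contraction property, the others are at most $1-b/2$. Since $\|\phi_0\|_2^2\ge bP^2$, every vector $\phi$ satisfies

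$$\sum_k\frac{p_k}{J_k}(\phi_k^T\phi)^2\le\Big(1-\frac b2\Big)\|\phi\|_2^2+\frac{(\phi_0^T\phi)^2}{bP^2}.\tag{25}$$

*Suppose $\mathcal F=\emptyset$.* Take $\phi=(\sum_ju_j\psi_j,-t\sqrt P)$. Then $\phi_k^T\phi=\bar z_k$ and $\phi_0^T\phi=0$, so $Y\le(1-b/2)(V^2+\rho Pt^2)$. The last term of $F$ is negligible because $|\rho-\lambda|\le\eta$. The claim follows.

*Suppose $k\in\mathcal F$.* Then $v_k=0$ and $u_k=-t\bar p_k$. Hence $|t|\preceq\|u\|_2$ and $\sqrt\rho\,|t|\preceq\delta U$. Take $\phi=(\sum_ju_j\psi_j,0)$ in (25). This gives

$$\rho\sum_k\frac{p_k}{J_k}(\bar Bu)_k^2\le\Big(1-\frac b2\Big)V^2+\frac{\rho t^2}b.$$

By (22) and $\sum_kp_k/J_k\le1/b$, we get $Y\le(1-b/2)V^2$ up to negligible terms. Now rewrite

$$F=V^2-Y+\lambda Pt^2-(\rho-\lambda)\,t\,\mathbf 1^Tu.$$

By (9), $0\le\lambda\le\rho+\eta$. The last term is therefore $\tilde O(\rho\sqrt m\|u\|_2^2)=\tilde O(\delta U^2)$. The claim follows again.

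**Step 5: Conclusion.** We have shown that

$$-H\ge b\|y\|_2^2+bV^2-\tilde O\big(\delta(U^2+V^2)\big).$$

Since $q_k^2\le q_k/I_k$, the first identity in (18) and (23) give

$$U\preceq\|y\|_2+\|z\|_*\preceq\|y\|_2+V+\delta U.$$

Thus $U\preceq\|y\|_2+V$. For $C$ large enough, $-H\succeq U^2+V^2>0$. ∎

## Appendix D: Proof of Theorem 5 and Corollary 6

Let $\|e\|_\infty\le\eta$. A stationary point of $f_\lambda(p)-e^Tp$ is $\eta$-stationary for $f_\lambda$. Where a partial derivative of the perturbed function vanishes, $|\partial_kf_\lambda|\le\eta$. By Proposition 4 and Lemma 1, the perturbed function has exactly one stationary point, which must be its global maximizer. The case $e=0$, $\lambda=0$ settles (1).

Let $p$ be stationary for (2), and put $\lambda=E(p)$. By (4), $p$ is the unique maximizer of $f_\lambda$. For $p'\ne p$ we thus have $f_\lambda(p')<f_\lambda(p)=\lambda P_c$, that is, $E(p')<E(p)$. This proves Theorem 5. Corollary 6(i) follows by compactness.

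For (ii), let $p$ be $\eta'$-stationary for $f_\lambda$ with $\eta'\le\eta$. Let $e$ be $\nabla f_\lambda(p)$ clipped to $[-\eta',\eta']$. Then $p$ is stationary for the perturbed function, so it maximizes that function. Hence $f_\lambda(p)\ge\max f_\lambda-\eta'\hat p$. With $\lambda=E(p)$, this gives $E(p)\ge\max E-\eta'\hat p/P_c$.

By (E1), the ranges of $R$ and $E$ and the Lipschitz constants of their gradients are polynomially bounded. By (5), within polynomially many steps gradient projection makes a step shorter than any prescribed inverse polynomial. The point reached is stationary up to $O(1/\gamma)$ times that step length. By (4), it is $\eta'$-stationary for the relevant $f_\lambda$, with $\eta'$ as small as required. Later steps only increase the objective. ∎

## Appendix E: Proof of Theorem 7

*Part (i).* Work on (E1), and let $p$ be stationary for $f_\lambda$. By Lemma 1 and the argument of Appendix D, it suffices to prove $H<0$ for $v\ne0$ supported on $\{k:g_k=0\}$. Step 1 of Appendix B and the identities (17)–(18) do not use (A3).

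Take $t=\mathbf 1^Tv/\bar I$ in (18), and again let $U=\bar c\|u\|_2$. Then $\mathbf 1^Tu=t$, so $U>0$ and $z=(W-\mathbf 1\mathbf 1^T)u$. Hence $\|z/I\|_2\preceq(K/A)U$. The last term of (18) is $2\lambda\bar It^2\ge0$. If $A/K$ exceeds a suitable absolute power of $\Gamma$, then $\|y\|_2\succeq U$, the first sum in (18) dominates the second, and $H<0$.

Otherwise $A\preceq K$. Since $d_k\preceq\bar c$ for all $k$, we have $1-s_k=I_kd_k/(\omega_ka_k)\preceq K/M$. So $s_k\ge1/2$ and $p_k\asymp1/\bar c$ for every $k$. With $\xi=v/p$, we have $y_k=s_k(\xi_k-w_k)$, and (17) reads

$$-H=\sum_k\omega_ks_k(\xi_k^2-w_k^2)-\sum_k\omega_ks_k(1-s_k)(\xi_k-w_k)^2.\tag{26}$$

Let $X_k$ be a random variable equal to $\xi_j$ with probability $W_{kj}p_j/I_k$, and equal to $0$ with probability $1/I_k$. Its mean is $w_k$, and

$$\sum_k\omega_ks_k\,\mathbb EX_k^2=\sum_j(d_j-\lambda-g_j)p_j\xi_j^2\le\sum_j\omega_js_j\xi_j^2.$$

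So the first sum in (26) is at least $\sum_k\omega_ks_k\operatorname{Var}X_k$.

The probabilities defining $X_k$ are $\asymp$ those defining $X_1$, and each $\xi_j$ has probability $\asymp1/A\succeq1/K$. Therefore

$$\operatorname{Var}X_k\asymp\operatorname{Var}X_1>0,\qquad(w_k-w_1)^2\preceq\operatorname{Var}X_1,\qquad\sum_j(\xi_j-w_1)^2\preceq K\operatorname{Var}X_1.$$

The first sum in (26) is thus $\succeq K\operatorname{Var}X_1$, and the second is $\preceq(K/M)K\operatorname{Var}X_1$. Hence $H<0$.

*Part (ii).* We construct two separated maxima for a deterministic function of the site powers, and then transfer them to the network.

**Step 1: A quadratic model.** Let $G=(1+\epsilon)B^0$. Choose a minimal set of sites $\mathcal L$ such that $G_{\mathcal{LL}}$ is not positive semidefinite. By interlacing, this submatrix has exactly one negative eigenvalue. Let $v$ be the corresponding unit eigenvector, extended by zeros. Let $x^\circ$ be the indicator vector of $\mathcal L$. Let $\ell$ equal $2Gx^\circ$ on $\mathcal L$ and zero elsewhere, and put

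$$\varphi(x)=\ell^Tx-x^TGx,\qquad x\ge0.$$

Setting the coordinates outside $\mathcal L$ to zero does not decrease $\varphi$. For $x$ supported on $\mathcal L$, we have $\varphi(x)=\varphi(x^\circ)-(x-x^\circ)^TG(x-x^\circ)$. So $\varphi\le\varphi(x^\circ)$ on the hyperplane $v^T(x-x^\circ)=0$, whereas $\varphi(x^\circ\pm v)>\varphi(x^\circ)>0$.

Choose $\gamma$ strictly between $\varphi(x^\circ)$ and $\varphi(x^\circ\pm v)$. The compact set $\{x\ge0:\varphi(x)\ge\gamma\}$ splits into parts $\mathcal U_-$ and $\mathcal U_+$ on the two sides of the hyperplane. The function $\Theta(x)=(\varphi(x)-\gamma)/\mathbf 1^Tx$ has a positive maximum on each part. It vanishes on their boundaries relative to the orthant.

If the two maxima are equal, add a small multiple of $v^T(x-x^\circ)$ to $\varphi$, absorbing it into $\ell$ and $\gamma$. This raises one maximum and lowers the other. We may thus assume $\max_{\mathcal U_-}\Theta<\max_{\mathcal U_+}\Theta$.

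**Step 2: The parameters.** Give site $l$ the direct gain $\beta_l=(1+\mu\ell_l)/2$, and let $P_c=\mu^2\gamma$. Define

$$\Phi(x)=\sum_l\frac{\beta_l\,\mu x_l}{1+\mu(Gx)_l},\qquad E_0(x)=\frac{\Phi(x)}{P_c+\mu\mathbf 1^Tx}.$$

Uniformly on $\mathcal U_\pm$, we have $2E_0=1+\mu\Theta+O(\mu^2)$. Fix $\mu>0$ so small that all $\beta_l\in(0,1]$ and

$$\max_{\partial\mathcal U_-}E_0<\max_{\mathcal U_-}E_0<\max_{\mathcal U_+}E_0.\tag{27}$$

**Step 3: Transfer.** Work on (E1)–(E2), where $b$ is now a constant. Below, $o(1)$ refers to $C_1\to\infty$. For feasible $p$, let $p'_k=\min(p_k,M^{-1/2})$. Let $\mu x(p)$ be the vector of site totals of $p'$, and let $w(p)=\mathbf 1^T(p-p')$. Consider the compact set

$$\mathcal N=\{p:\ x(p)\in\mathcal U_-,\ w(p)\le1\}.$$

On $\mathcal N$, the total power is $O(1)$. Thus $O(\sqrt M)$ links have $p_k\ne p'_k$, and their total rate is $O(\sqrt M\log M)$. Every other link has rate at most $a_kp'_k/(1+(Wp')_k)$. By (E2), $p'^T|Np'|\preceq\|p'\|_1\|p'\|_2$, and $\|p'\|_2=O(M^{-1/4})$. So $p'^T|Np'|=o(1)$, and

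$$\frac{E(p)}M\le\frac{\Phi(x(p))}{P_c+\mu\mathbf 1^Tx(p)+w(p)}+o(1)\qquad\text{on }\mathcal N.$$

Conversely, take $x\in\mathcal U_\pm$ and spread $\mu x_l$ evenly over site $l$. Then $p=p'$, all SINRs are $O(M/K)=o(1)$, and the same estimate gives $E(p)/M=E_0(x)+o(1)$.

By (27), for large $C_1$, a maximizer of $E$ over $\mathcal N$ has $x(p)\notin\partial\mathcal U_-$ and $w(p)<1$. It is therefore a local maximizer of (2). Its value is at most $M(\max_{\mathcal U_-}E_0+o(1))$, while the optimum is at least $M(\max_{\mathcal U_+}E_0-o(1))$. ∎

## Appendix F: Proof of Propositions 8 and 9

*Proposition 8.* The proof of (E1) is unchanged. We first prove that, with the required probability,

$$|u^TNv|\preceq\|u\|_1\|v\|_2+\|u\|_2\|v\|_1+\|u\|_1\|v\|_1/\sqrt M\quad\text{for all }u,v.\tag{28}$$

For a unit vector $e$, let $\Lambda(e)=ee^H+\epsilon\,\mathrm{diag}(|e|^2)$, which has trace $1+\epsilon$. With high probability, the directions $e,e'$ of any two distinct channel vectors satisfy $|e^He'|^2\preceq1/M$ and $\|e\|_4^4\preceq1/M$. Then $\operatorname{tr}\Lambda(e)\Lambda(e')\preceq1/M$. So a combination of $i$ of these matrices, with coefficients in $[-1,1]$, has Frobenius norm $\preceq\sqrt i+i/\sqrt M$.

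Let $u,v\in\{0,\pm1\}^K$ have disjoint supports of sizes $i\le i'$, respectively. Condition on $\hat h_k$ for $k$ in the support of $u$. Then $u^TNv$ is a centered quadratic form in the Gaussian channel vectors of the transmitters in the support of $v$. Its matrix has one diagonal block per transmitter, of Frobenius norm $\preceq\sqrt i+i/\sqrt M$. Diagonalizing and applying (6) gives (8) with an additional term $ii'/\sqrt M$, simultaneously for all such pairs.

If $u$ has the larger support, use the identity

$$h_{kj}^H\Lambda(\hat h_k)h_{kj}=\frac{\|h_{kj}\|_2^2}{\|h_{kk}\|_2^2}\;h_{kk}^H\Lambda\Big(\frac{h_{kj}}{\|h_{kj}\|_2}\Big)h_{kk}.$$

Dropping the ratio of norms costs $\tilde O(M^{-1/2})$ per entry. The same argument then applies with the roles exchanged.

For overlapping supports, the off-diagonal part of $u^TNv$ is four times the average of $u_T^TNv_{T^c}$ over all index sets $T$. The diagonal contributes $\tilde O(i)$. The block decomposition in Appendix A now gives (28).

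Put $\delta=n^{-1/4}+KM^{-3/2}$. Since $m\le K\le n^{3/2}$ and $n\preceq A\preceq M$, the bound (28) implies both (15) and (16) with this $\delta$. It is at most $2\Gamma^{-C/4}$, so Appendices C and D apply unchanged. ∎

*Proposition 9.* The arguments for Lemma 2 give (E1). They also give (7) with $h_{jj}$ in place of $h_{kj}$, and they show that the off-diagonal matrix with entries $|\hat h_k^Hh_{kj}|^2-1$ has norm $\tilde O(\sqrt K)$. Put $\chi_k=M/a_k=1+\tilde O(M^{-1/2})$ and $G=W-(1+\epsilon)\chi\mathbf 1^T$. Then

$$\|G\|_2\preceq\sqrt K+K/\sqrt M.\tag{29}$$

Following the substitution in [8], let $\pi=p/J$, where $J=\sigma^2/M+(1+\epsilon)\mathbf 1^Tp$. This projective map sends the box onto a convex set and preserves stationarity. The total power is a convex function of $\pi$. With $I_k=\sigma^2/a_k+(Wp)_k$, we have

$$R=\sum_k\log(1+a_k\pi_k/\alpha_k),\qquad\alpha_k=I_k/J=\chi_k+(G\pi)_k\asymp1.$$

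Every stationary point satisfies $\|\pi\|_\infty\preceq1/n$. This is clear if all powers are equal. Otherwise, let link $k$ have the largest power and link $j$ the smallest. Then $p_k>\underline p$ and $p_j<\bar p$. In the notation of Appendix B, with $\lambda=E(p)$, this gives $d_k\ge c_k\asymp c_j\ge d_j$. Hence

$$p_k\le1/d_k\preceq1/d_j=I_j/a_j+p_j\preceq J/n.$$

Let $\Omega$ be the convex set of feasible $\pi$ that obey this bound. The second derivative of $R$ with respect to $\pi$ along $v$ is

$$\sum_k\Big[w_k^2-\Big(\frac{a_kv_k}{\alpha_k+a_k\pi_k}+(1-s_k)w_k\Big)^2\Big],\qquad w=Gv/\alpha.$$

On $\Omega$, we have $a_k/(\alpha_k+a_k\pi_k)\succeq n$. By (29) and the assumed range of $K$, $\|w\|_2\preceq\Gamma^{-C/4}n\|v\|_2$. So $R$ is strictly concave on $\Omega$.

If $p$ is stationary, the function $R-E(p)(P_c+\text{total power})$ is strictly concave on $\Omega$. It is stationary and equal to zero at the image of $p$. Every other point of $\Omega$ therefore has smaller energy efficiency than $p$. All stationary points lie in $\Omega$, so there is exactly one. ∎
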